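# The Laws of Local Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Local independence is known to satisfy some of the asymmetric graphoid properties (Didelez, 2006). We ask what all of its laws are, and find that the answer depends on the initial distribution. If the components may start in dependent states, the known properties and one additional *loop* rule characterize local independence exactly. Every relation satisfying them is realized by a homogeneous finite Markov process, and implication can be decided in polynomial time. If the initial states are fixed or independent, which is the setting of δ-separation, the valid laws are not recursively enumerable, so no effective system of axioms is complete. Both results hold with and without the usual regularity condition on the filtrations.

## 1 INTRODUCTION

A process $b$ is locally independent of a process $a$ given $c$, written $a\not\to b\mid c$, if the past of $a$ does not help to predict the next jump of $b$ once the pasts of $b$ and $c$ are known (Schweder, 1970). Didelez (2006) introduced asymmetric graphoids to describe how such statements can be combined, and used them to justify δ-separation in local independence graphs. These properties underlie later work on Markov properties, hidden processes and structure learning (Didelez, 2008; Mogensen et al., 2018; Mogensen, 2023). That work supplies sound rules of inference. To our knowledge it has remained open which rules are missing, and which patterns of local independence can occur.

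As an example, suppose that the risk of relapse $y$ is studied together with three markers $a,b,c$, two at a time. One study finds $a\not\to y\mid b$, a second finds $b\not\to y\mid c$, and a third finds $c\not\to y\mid a$. The left graphoid properties yield nothing further. Yet for a regular process the three findings imply that none of the markers, taken alone, predicts relapse.

For conditional independence, complete axioms are known for some fragments (Geiger and Pearl, 1993). There is no finite complete characterization (Studený, 1992), and implication is undecidable (Li, 2023; Kühne and Yashfe, 2022). These results do not carry over automatically. Local independence has no symmetry, and statements about different targets concern different intensities. We prove the following.

* With an arbitrary initial distribution, the possible local independence structures have a short and complete description (Theorem 3.5), and implication is decidable in polynomial time (Corollary 3.6).
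* With fixed or independent initial states, no effective description exists, even for regular homogeneous finite Markov processes (Theorem 4.6).
* With fixed initial states, the short description is again complete if all statements condition on a common background process (Corollary 3.7).

Section 2 fixes the setting. Section 3 treats arbitrary initial distributions and Section 4 independent initial states.

## 2 LOCAL INDEPENDENCE

### 2.1 MULTI-STATE PROCESSES

Let $V$ be finite. A *multi-state process* $\mathbf Y=(Y_k)_{k\in V}$ has right-continuous, piecewise constant components on $[0,\infty)$ with finite state spaces, no two of which jump simultaneously. Let $N_{kr}$ count the jumps of $Y_k$ into state $r$. We assume that $\mathbb E N_{kr}(t)<\infty$ and that $N_{kr}$ has an intensity. Counting processes are included by counting modulo two.

We call $\mathbf Y$ a *homogeneous CFMP* (composable finite Markov process) if it is Markov with constant transition rates. These are the continuous time Bayesian networks of Nodelman et al. (2002).

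Let $\mathcal F^S_t$ be the completed σ-field generated by $\mathbf Y_S(s)$, $0\le s\le t$. For $j\in S$, let $\lambda_j^S=(\lambda^S_{jr})_r$ be the vector of $\mathcal F^S$-intensities of $(N_{jr})_r$. Intensities are identified if they agree $dt\times P$-almost everywhere. By the innovation theorem (Brémaud, 1981), for $j\in S\subseteq T$ and almost every $t$,

$$\lambda_j^S(t)=\mathbb E\big[\lambda_j^T(t)\mid \mathcal F_t^S\big].\tag{1}$$

We often write $j$ for $\{j\}$.

**Definition 2.1** *Local independence (Didelez, 2006, 2008)*
For disjoint $A,B,C\subseteq V$ we write $A\not\to B\mid C$ if $\lambda_j^{A\cup B\cup C}=\lambda_j^{B\cup C}$ for all $j\in B$. The set of these statements is the *local independence structure* of $\mathbf Y$.

An *implication* consists of finitely many premises and one conclusion of this form. It is *valid* in a class of processes if every member satisfying the premises satisfies the conclusion.

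### 2.2 REGULARITY

We call $\mathbf Y$ *regular* if

$$\mathcal F_t^A\cap\mathcal F_t^B=\mathcal F_t^{A\cap B}\qquad\text{for all }A,B\subseteq V,\ t\ge0.\tag{2}$$

This is condition (9) of Didelez (2006).

Some of our constructions contain *clocks*. A clock $z$ is a component that starts in a fixed state and jumps at most once, at time $\tau_z$. It waits for a set $B_z$ of components that are not clocks. Each $k\in B_z$ has a designated $\mathcal F^k$-stopping time $\tau_k$. Let $\mathcal A_t$ be the set of histories $(\omega_k)_{k\in V}$ on $[0,t]$ in which every clock $z$ that has jumped satisfies $\tau_k<\tau_z$ for all $k\in B_z$.

**Lemma 2.2** *Criterion for regularity*
Suppose that for each $t$ the law of the history is equivalent to the restriction to $\mathcal A_t$ of a product probability measure $\bigotimes_k\mu_k$. Suppose also that the jump-free history $o_z$ of each clock is an atom of $\mu_z$. Then $\mathbf Y$ is regular. This includes the case without clocks.

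**Proof:** Let $\varphi(\omega_A)=\psi(\omega_B)$ almost everywhere on $\mathcal A_t$, with both functions bounded. Let $z\notin A\cap B$ be a clock. Replacing $\omega_z$ by $o_z$ maps $\mathcal A_t$ into itself, and null sets have null preimages under this map. The equality therefore survives the substitution, while one of its sides is unchanged. So we may assume that neither function involves a clock outside $A\cap B$.

Set all such clocks to $o_z$ and fix $\omega_{A\cap B}$. The corresponding section of $\mathcal A_t$ is a product set, on which $\varphi$ and $\psi$ depend on disjoint coordinates. By Fubini's theorem both are almost everywhere constant on almost every section. Hence their common value is a function of $\omega_{A\cap B}$. ∎

## 3 ARBITRARY INITIAL DISTRIBUTIONS

### 3.1 THE LOOP PROPERTY

**Definition 3.1** *Loop (semi)graphoid*
A relation $A\ \mathrm{IR}\ B\mid C$ on disjoint subsets of $V$ is a *loop semi-graphoid* if it has the following properties.

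*Triviality:* $\emptyset\ \mathrm{IR}\ j\mid C$.

*Splitting:* $A\ \mathrm{IR}\ B\mid C$ if and only if $A\ \mathrm{IR}\ j\mid (B\cup C)\setminus j$ for all $j\in B$.

*Left chain rule:* $(A\cup D)\ \mathrm{IR}\ j\mid C$ if and only if $A\ \mathrm{IR}\ j\mid C$ and $D\ \mathrm{IR}\ j\mid A\cup C$.

*Loop:* If $A_i\ \mathrm{IR}\ j\mid C_i$ and $C_i\subseteq A_{i+1}\cup C_{i+1}$ for $i=1,\dots,m$, with indices modulo $m$, then $\big((A_1\cup C_1)\setminus C_m\big)\ \mathrm{IR}\ j\mid C_m$.

It is a *loop graphoid* if it also satisfies

*Left intersection:* If $A\ \mathrm{IR}\ j\mid C\cup D$ and $D\ \mathrm{IR}\ j\mid C\cup A$, then $(A\cup D)\ \mathrm{IR}\ j\mid C$.

The chain rule combines left decomposition, weak union and contraction, and splitting is built into Definition 2.1. Thus the loop is the only addition to the known properties. It is modelled on the cyclic rule of Studený (1992), who also proved his rule by means of a monotone functional. We take the name, and the link with ordered models, from Kraus et al. (1990).

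For a fixed target $j$ and $S\subseteq T\subseteq V\setminus j$, write $S\sqsubseteq T$ if $(T\setminus S)\ \mathrm{IR}\ j\mid S$. The chain rule then says, for $R\subseteq S\subseteq T$, that $R\sqsubseteq T$ if and only if $R\sqsubseteq S$ and $S\sqsubseteq T$.

**Proposition 3.2** *Soundness*
Every local independence structure is a loop semi-graphoid. That of a regular process is a loop graphoid.

**Proof:** Triviality and splitting are immediate. Fix $j$ and put

$$e_t(S)=\mathbb E\int_0^t\sum_r\sqrt{1+\lambda_{jr}^{S\cup j}(s)^2}\;ds<\infty .$$

Let $S\subseteq T$. By (1) and Jensen's inequality, $e_t(S)\le e_t(T)$. By strict convexity, equality holds for all $t$ if and only if $S\sqsubseteq T$. This gives the chain rule.

For the loop, put $D_i=A_i\cup C_i$. The premises give $e_t(D_i)=e_t(C_i)\le e_t(D_{i+1})$ around a cycle. All these numbers are therefore equal, and $C_m\sqsubseteq D_1$.

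Finally, under (2), an intensity adapted to two of the filtrations is adapted to their intersection. So (1) gives

$$\lambda_j^{S\cup j}=\lambda_j^{T\cup j}\quad\Longrightarrow\quad\lambda_j^{S\cup j}=\lambda_j^{(S\cap T)\cup j},\tag{3}$$

and left intersection follows. ∎

**Lemma 3.3** *Ordering the conditioning sets*
In a loop semi-graphoid fix $j$. Let $\preceq$ be the smallest preorder on the subsets of $V\setminus j$ that contains inclusion and has $T\preceq S$ whenever $S\sqsubseteq T$. Then for $S\subseteq T$ we have $S\sqsubseteq T$ if and only if $S$ and $T$ are equivalent under $\preceq$. In a loop graphoid, every equivalence class has a least member under inclusion.

**Proof:** Only the 'if' part of the first claim needs proof. Let $S\subsetneq T$ and $T\preceq S$. There are pairs $C_i\sqsubseteq D_i$ with

$$T\subseteq D_1,\quad C_1\subseteq D_2,\quad\dots,\quad C_m\subseteq S .$$

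Since $C_m\subseteq S\subseteq T\subseteq D_1$, the loop gives $C_m\sqsubseteq D_1$. The chain rule then gives $S\sqsubseteq T$.

Now assume left intersection. If $R\sqsubseteq T$ and $S\sqsubseteq T$, then $R\cap S\sqsubseteq R\cup S\sqsubseteq T$. Hence each $T$ has a least subset $k(T)$ with $k(T)\sqsubseteq T$. By the chain rule, $k(S)=k(T)$ whenever $S\sqsubseteq T$. Equivalent sets are joined by steps between nested equivalent sets. So $k$ is constant on each class, and its value is the least member. ∎

### 3.2 COMPLETENESS

The next construction uses the secret sharing idea of Ito et al. (1987).

**Proposition 3.4** *Realization*
For each $j\in V$ let $\preceq_j$ be a preorder on the subsets of $V\setminus j$ that contains inclusion. There is a homogeneous CFMP such that, for $S\subseteq T\subseteq V\setminus j$,

$$(T\setminus S)\not\to j\mid S\quad\Longleftrightarrow\quad T\preceq_j S .$$

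If every equivalence class has a least member, the process is regular.

**Proof:** Fix $j$. Number the classes $\mathcal K_0,\dots,\mathcal K_m$ so that the index is non-decreasing with respect to $\preceq_j$. Then $\emptyset\in\mathcal K_0$. Let $W_1,\dots,W_m$ be a Markov chain of uniform signs with correlation $1/2$ between neighbours, and put $W_0=0$. Thus

$$\mathbb E[W_m\mid W_1,\dots,W_i]=2^{i-m}W_i=:u_i\qquad(0\le i\le m).$$

For each $i\ge1$ and each inclusion-minimal member $K$ of $\mathcal K_i$, give one sign, called a *share*, to every $k\in K$. These signs are uniform subject to having product $W_i$. Given the chain, they are drawn independently for different $K$. Let $\xi_j(t)$ be a further sign that starts uniformly at random and flips at rate $2+W_m$.

Carry out these constructions independently for all $j$. Let $X_k$ be the vector of all shares given to $k$, and put $Y_k(t)=(X_k,\xi_k(t))$. Every flip rate is a function of $(X_k)_{k\in V}$, so $\mathbf Y$ is a homogeneous CFMP.

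We compute the $\mathcal F^{S\cup j}$-intensity of the flips of $\xi_j$ for $S\in\mathcal K_i$. If $m=0$ it is constant and there is nothing to prove, so let $m\ge1$. By independence, only the history of $\xi_j$ and the shares held by $S$ in the $j$-th construction matter.

A proper subset of the shares belonging to one set $K$ is uniform given the chain. The set $S$ contains no member of a class with index above $i$. If $i\ge1$, it contains a minimal member of $\mathcal K_i$. Hence its shares determine $W_i$, and their law given the chain depends only on $W_1,\dots,W_i$. The conditional mean of $W_m$ given these shares is therefore $u_i$.

Let $L_\pm>0$ be the likelihood of the flips before $t$ under rate $2\pm1$. By Bayes' rule the intensity is

$$2+\frac{(1+u_i)L_+-(1-u_i)L_-}{(1+u_i)L_++(1-u_i)L_-}.$$

This is strictly increasing in $u_i$, and the numbers $|u_0|,\dots,|u_m|$ are distinct constants. So two sets give the same intensity exactly when they belong to the same class.

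If each class has a least member, each $W_i$ is shared only once, and every configuration of shares has positive probability. All flip rates lie in $[1,3]$. The law of the history is then equivalent to a product measure, and Lemma 2.2 applies. ∎

**Theorem 3.5** *Characterization of local independence*
For a relation on the disjoint triples of subsets of $V$, the following are equivalent:

(i) it is a loop semi-graphoid;

(ii) it is the local independence structure of a multi-state process;

(iii) it is the local independence structure of a homogeneous CFMP.

The same equivalences hold for loop graphoids and regular processes.

**Proof:** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 3.2. Given (i), Lemma 3.3 and Proposition 3.4 yield a homogeneous CFMP that agrees with the relation on all single targets. By splitting, it agrees on all statements. The same three results cover the regular case. ∎

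### 3.3 CONSEQUENCES

**Corollary 3.6** *Implication in polynomial time*
Validity of an implication can be decided in polynomial time, both for all multi-state processes and for all regular ones.

**Proof:** Split all statements into single targets. Write the premises for a target $j$ as $C_i\sqsubseteq D_i$, and let $\preceq_j$ be generated by inclusion and the relations $D_i\preceq_j C_i$.

Consider a conclusion $S\sqsubseteq T$ for this target. If $T\preceq_j S$, then $e_t(T)\le e_t(S)$ and the conclusion holds. Otherwise Proposition 3.4 gives a counterexample. Testing $T\preceq_j S$ is a reachability problem on the sets $S,T,C_i,D_i$.

In the regular case we first simplify the premises of each target. Draw an arrow $i\to l$ if $C_i\subseteq D_l$. If $i$ and $l$ are strongly connected and $C_i\ne C_l$, replace both sets by $C_i\cap C_l$, and repeat. Along a cycle of arrows all the intensities coincide, as in the proof of Proposition 3.2. So by (3) and the chain rule the new premises are equivalent to the old ones. Each step decreases $\sum_i|C_i|$.

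After the last step, consider a class of $\preceq_j$ with more than one member. Each member lies on a closed chain using a premise, and hence contains a set $C_i$ of the same class. All premises whose sets lie in that class are strongly connected, so they have the same $C_i$. Thus every class has a least member, and the counterexample above is regular. ∎

In the example of the Introduction, the loop gives $b\not\to y\mid a$. Left intersection then gives $\{a,b\}\not\to y\mid\emptyset$, and similarly for the other pairs.

More generally, take the $n\ge3$ premises $a_i\not\to y\mid a_{i+1}$, with indices modulo $n$. They imply $a_2\not\to y\mid a_1$. By the test above, a proper subset of them implies no new non-trivial statement. As in Studený (1992), rules with a bounded number of premises, applied to the given components, therefore cannot replace the loop.

**Corollary 3.7** *Conditioning on a background process*
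Let $z\notin V$. The relations $A\not\to B\mid C\cup z$ on $V$ that arise from processes on $V\cup z$ with a fixed initial state are exactly the loop semi-graphoids. For regular processes they are exactly the loop graphoids. Homogeneous CFMPs suffice in both cases.

**Proof:** The properties of Definition 3.1 are inherited when $z$ is added to every conditioning set. For the converse, take the share vectors $X=(X_k)$ of Proposition 3.4.

Component $k$ now consists of $\xi_k$, started at $1$, and a key. The key jumps at rate one from a blank state to a uniform sign vector $R_k$ of the same length as $X_k$. Once all keys have been drawn, the clock $z$ jumps at rate one to the state $(R_kX_k)_{k\in V}$. Here $X$ is drawn independently and products are coordinatewise. Each $\xi_j$ flips at rate $2$ until $\tau_z$, and at its former rate afterwards. This is a homogeneous CFMP, because after $\tau_z$ the state determines $X$.

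The new state of $z$ is independent of $X$, and given that state, $R_k$ and $X_k$ determine each other. So after $\tau_z$ the flip intensities are those computed in Proposition 3.4, with time measured from $\tau_z$. Before $\tau_z$ they are constant. The intensity of a key depends only on its own state. This gives the required relation. For a loop graphoid, $X$ has full support and Lemma 2.2 applies. ∎

## 4 INDEPENDENT INITIAL STATES

Apply Corollary 3.6, for regular processes, to the statements $k\not\to j\mid V\setminus\{j,k\}$ given by the missing edges of a directed graph. For $A\neq\emptyset$, they imply $A\not\to j\mid C$ exactly when $C$ contains all parents of $j$. Everything else that δ-separation delivers thus rests on an assumption about the initial states. This assumption is automatic for the counting processes of Didelez (2008), which start at zero.

We now study the additional laws that such an assumption creates.

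### 4.1 LOCAL AND CONDITIONAL INDEPENDENCE

Part (i) of the following lemma is the likelihood argument of Didelez (2008, Section 3.3).

**Lemma 4.1** *Independence of histories*
Let $\mathbf Y$ have independent initial states.

(i) If $B\not\to A\cup C\mid\emptyset$ and $A\not\to B\mid C$, then $\mathcal F^A_t\perp\!\!\!\perp\mathcal F_t^B\mid\mathcal F_t^C$ for all $t$.

(ii) If $A,j,C$ are disjoint and $\mathcal F^A_t\perp\!\!\!\perp\mathcal F_t^j\mid\mathcal F_t^C$ for all $t$, then $A\not\to j\mid C$.

**Proof:** (i) Put $S=A\cup B\cup C$. Take the reference law under which the initial states have their actual distribution and the $N_{kr}$, $k\in S$, are independent unit Poisson processes. It is a product over components. By Jacod's (1975) formula, the history on $[0,t]$ has density

$$\prod_{k\in S}\prod_r\Big(\prod_{s\le t:\ \Delta N_{kr}(s)=1}\lambda^S_{kr}(s)\Big)\exp\int_0^t\big(1-\lambda^S_{kr}(s)\big)\,ds$$

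with respect to this law. The factors with $k\in A\cup C$ can be taken to depend only on the history of $A\cup C$. Those with $k\in B$ can be taken to depend only on that of $B\cup C$. The claim follows.

(ii) Let $M=N_{jr}-\int\lambda_{jr}^{C\cup j}\,ds$. Fix $s<t$ and bounded variables $\zeta$ and $\eta$, measurable with respect to $\mathcal F_s^A$ and $\mathcal F_s^{C\cup j}$ respectively. For $u\ge s$, the martingale $\zeta_u=\mathbb E[\zeta\mid\mathcal F_u^C]$ equals $\mathbb E[\zeta\mid\mathcal F_u^{C\cup j}]$.

Up to its initial value, every $\mathcal F^C$-martingale is a stochastic integral with respect to the compensated counting processes of $C$ (Jacod, 1975). So $\zeta_u$ jumps only when $\mathbf Y_C$ does, and it has no jump in common with $M$. Hence $\zeta_u(M_u-M_s)$, $s\le u\le t$, is a local $\mathcal F^{C\cup j}$-martingale. Its supremum is integrable, so

$$\mathbb E[\zeta\eta(M_t-M_s)]=\mathbb E[\zeta_t\eta(M_t-M_s)]=0 .$$

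By a monotone class argument, $M$ is an $\mathcal F^{A\cup C\cup j}$-martingale, as required. ∎

### 4.2 PATH SYSTEMS

We pass through a problem of linear algebra. A *path* in an undirected graph is a sequence $\pi=(a_0,\dots,a_m)$ of distinct nodes in which consecutive nodes are adjacent. Its length is $|\pi|=m\ge1$.

**Definition 4.2** *Path system and representation*
A *path system* is a finite undirected graph on a node set $U$ together with a family $\mathcal P$ of paths such that:

(i) $\mathcal P$ contains every edge in both directions and is closed under taking initial segments;

(ii) members with the same start and the same end have the same length;

(iii) two members are distinguished, $\pi_0$ from a node $h$ to a node $g$, and $\pi_1$ from $g$ to $h$.

A *representation* consists of finite-dimensional real inner product spaces $E_a$, $a\in U$, and linear maps $T_{ca}:E_a\to E_c$ for adjacent nodes, with $T_{ac}=T_{ca}^*$. We require that for $\pi\in\mathcal P$ the product $T_\pi=T_{a_ma_{m-1}}\cdots T_{a_1a_0}$ depends only on the start and end of $\pi$.

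Two results from group theory are needed.

* There is a finitely presented group $\Gamma$ for which the set $\mathcal W$ of words that are trivial in every finite quotient is not recursively enumerable (Slobodskoi, 1981; see Bridson and Wilton, 2015, Theorem 2.1).
* Finitely generated matrix groups are residually finite (Mal'cev, 1940). Hence each $w\in\mathcal W$ is trivial in every finite-dimensional linear representation of $\Gamma$.

Word problems for finite groups or monoids are also the starting point of Li (2023) and of Kühne and Yashfe (2022).

**Proposition 4.3** *From words to path systems*
From a word $w$ in the generators of $\Gamma$ one can compute a path system with the following properties.

(i) If $w\in\mathcal W$, every representation with $T_{\pi_0}=0$ has $T_{\pi_1}=0$.

(ii) If $w\notin\mathcal W$, there is a representation with all $E_a$ equal and $T_{\pi_0}=0\ne T_{\pi_1}$.

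**Proof:** *Construction.* Add to the presentation a generator $x$ and the relation $x=w$, and triangulate the presentation complex. This gives a finite connected two-dimensional simplicial complex $K$ with fundamental group $\Gamma$. The word $w$ is represented by a simple closed edge path of some length $n\ge3$, and every vertex lies on at least two edges.

Form a graph $\Delta$ with two *twin* nodes for each simplex of $K$, and write $\bar a$ for the twin of $a$. Two nodes are adjacent if one stands for a vertex and the other for an edge or triangle containing it. Then $\Delta$ is bipartite, twins have the same neighbours, and all degrees are at least four.

Identify each simplex with one of its twins. The vertices and edges of the closed path form a cycle of length $2n$ in $\Delta$. Let $\gamma_0,\gamma_1$ be its two halves, both running from a vertex node $\alpha$ to the opposite node $\beta$.

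Attach a new node $h$ to $\alpha$ and a new node $g$ to $\beta$. Let $\pi_0$ run from $h$ along $\gamma_0$ to $g$, and let $\pi_1$ run from $g$ backwards along $\gamma_1$ to $h$. Let $\mathcal P$ consist of all paths of length one, all paths of length two in $\Delta$, and all initial segments of $\pi_0$ and $\pi_1$.

Distinct members with the same start and end are paths of length two in $\Delta$. So this is a path system, and the requirement on a representation is exactly

$$T_{dc}T_{ca}=T_{de}T_{ea}\quad\text{for }a\ne d\text{ in }\Delta\text{ with common neighbours }c,e.\tag{4}$$

*Proof of (i).* It suffices to show that $T_{\gamma_0}=T_{\gamma_1}$, since then $T_{\pi_1}=T_{\pi_0}^*$. All nodes in this part belong to $\Delta$.

By (4), the map $J_a=T_{\bar ac}T_{ca}$ does not depend on the neighbour $c$. We have $J_a^*=J_{\bar a}$ and

$$T_{\bar c\bar a}J_a=T_{\bar c\bar a}T_{\bar ac}T_{ca}=J_cT_{ca}.$$

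Using this twice, the positive semidefinite maps $R_a=J_{\bar a}J_a$ satisfy $T_{ca}R_a=R_cT_{ca}$. The representation on $\Delta$ therefore splits orthogonally according to the eigenvalues of the $R_a$. So we may assume $R_a=\rho I$ for all $a$, with $\rho\ge0$.

Put $Q_{ac}=T_{ac}T_{ca}$. For distinct neighbours $c,e$ of $a$, equation (4) gives

$$\rho I=T_{ae}\,(T_{e\bar a}T_{\bar ac})\,T_{ca}=T_{ae}\,(T_{ea}T_{ac})\,T_{ca}=Q_{ae}Q_{ac}.\tag{5}$$

The trace of the right-hand side is the squared Frobenius norm of $T_{ea}T_{ac}$. If $\rho=0$, every path of length two thus has product zero, and $T_{\gamma_0}=T_{\gamma_1}=0$.

If $\rho>0$, then $Q_{ae}=\rho Q_{ac}^{-1}$ for all $e\ne c$. Since $a$ has at least three neighbours, all the $Q_{ac}$ coincide. By (5) they equal $\sqrt\rho\,I$. Hence $O_{ca}=\rho^{-1/4}T_{ca}$ has inverse $O_{ac}$.

For distinct vertices $u,v$ of a simplex $s$, put $O(v,u)=O_{vs}O_{su}$. By (4) this does not depend on $s$. Consequently $O(v',v)O(v,u)=O(v',u)$ on every triangle $\{u,v,v'\}$. Products around closed edge paths therefore define a linear representation of $\Gamma$, in which $w$ acts as $O_{\gamma_1}^{-1}O_{\gamma_0}$. This is the identity, because $w\in\mathcal W$. As both halves have length $n$, we obtain $T_{\gamma_0}=T_{\gamma_1}$.

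*Proof of (ii).* Take a finite quotient $\Gamma_0$ in which $w$ is non-trivial. Let it act by its regular representation on $E=\mathbb R^{\Gamma_0}$. A spanning tree of $K$ yields labels $O(v,u)\in\Gamma_0$ for vertices in a common simplex. They satisfy $O(v',v)O(v,u)=O(v',u)$ within each simplex, and their product around the closed path is non-trivial.

For each node $a$ of $\Delta$ choose a vertex $o(a)$ of its simplex, and put $T_{ca}=O(o(c),o(a))$. These maps are orthogonal. If $a,d$ are vertex nodes, then $T_{dc}T_{ca}=O(o(d),o(a))$ for every common neighbour $c$. Every 4-cycle has two opposite vertex nodes, so the product around it is the identity. This proves (4).

The map $T_{\gamma_1}^{-1}T_{\gamma_0}$ is a non-trivial element of $\Gamma_0$. So for a standard basis vector $v$, the unit vectors $T_{\gamma_0}v$ and $T_{\gamma_1}v$ are orthogonal. Let $T_{\alpha h}$ be the orthogonal projection onto the span of $v$, and $T_{g\beta}$ that onto the span of $T_{\gamma_1}v$. Then $T_{\pi_0}=0\ne T_{\pi_1}$. ∎

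### 4.3 ENCODING BY LOCAL INDEPENDENCE

Given a path system, take two groups of components, $D=U\cup\{z\}$ and a disjoint copy $D'=U'\cup\{z'\}$, and one outcome $y$. Put $Z=\{z,z'\}$ and $[a,b]=\{a,b'\}\cup Z$ for $a,b\in U$. The premises are:

(P1) $D\not\to D'\mid\emptyset$ and $D'\not\to D\mid\emptyset$;

(P2) $c\not\to y\mid[a,b]$, whenever a path in $\mathcal P$ starts at $b$ and has last step from $a$ to $c$;

(P3) $a'\not\to y\mid[c,c]$, whenever $a$ and $c$ are adjacent;

(P4) $\{g,h'\}\not\to y\mid Z$, $\ h\not\to y\mid Z$ and $g'\not\to y\mid Z$;

(P5) $y\not\to A\cup C\mid\emptyset$, for each statement $A\not\to y\mid C$ in (P2)–(P4).

The conclusion is

$$\{h,g'\}\not\to y\mid Z.\tag{6}$$

The idea is to regard the regression of $y$ on the two independent groups as an operator between them. The premises allow conditional expectations to be moved from one side of this operator to the other. A similar device is used with entangled states in the theory of nonlocal games (Cleve and Mittal, 2014; Slofstra, 2019).

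**Proposition 4.4** *From processes to representations*
Suppose that every representation with $T_{\pi_0}=0$ has $T_{\pi_1}=0$. Then (P1)–(P5) imply (6) for every multi-state process with independent initial states.

**Proof:** Fix $t$ and a bounded $\mathcal F_t^y$-measurable variable $\varphi$. By (P1) and Lemma 4.1(i), $\mathcal F_t^D$ and $\mathcal F_t^{D'}$ are independent. Hence $\mathbb E[\varphi\mid\mathcal F_t^{D\cup D'}]$ is the kernel of a Hilbert–Schmidt operator

$$\Phi:L^2(\mathcal F_t^{D'})\to L^2(\mathcal F_t^D).$$

For $S\subseteq U$, let $\Pi_S$ be the projection onto $L^2(\mathcal F_t^{S\cup z})$. Then $P_a=\Pi_a-\Pi_\emptyset$ is also an orthogonal projection. Define $\Pi'_S$ and $P'_a$ likewise in the second group, and put $\Phi_{ab}=P_a\Phi P_b'$. The kernel of $\Pi_S\Phi\Pi'_R$ is $\mathbb E[\varphi\mid\mathcal F_t^{S\cup R'\cup Z}]$.

By (P5) and Lemma 4.1(i), each premise $A\not\to y\mid C$ gives $\mathbb E[\varphi\mid\mathcal F_t^{A\cup C}]=\mathbb E[\varphi\mid\mathcal F_t^C]$. For (P2) this reads $\Pi_{\{a,c\}}\Phi\Pi_b'=\Pi_a\Phi\Pi'_b$. Multiply by $P_c$ on the left and $P'_b$ on the right, and use $P_c\Pi_\emptyset=0$. Treating (P3) in the same way, we obtain

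$$\Phi_{cb}=P_c\Phi_{ab}\ \text{ for (P2)},\qquad \Phi_{ca}=\Phi_{cc}P'_a\ \text{ for (P3)}.\tag{7}$$

For adjacent $a,c$ we may take $b=a$, so that $P_c\Phi_{aa}=\Phi_{cc}P_a'$. Put $G_a=\Phi_{aa}\Phi_{aa}^*$. Then $P_cG_a=\Phi_{cc}\Phi_{aa}^*$. Exchanging $a$ and $c$ and taking adjoints shows that

$$P_cG_a=G_cP_a.\tag{8}$$

Fix $\theta>0$ and let $E_a=\ker(G_a-\theta I)$. This space lies in the range of $P_a$, and it is finite-dimensional because $G_a$ is compact. For $v\in E_a$, equation (8) gives $G_cP_cv=G_cP_av=\theta P_cv$. So $P_c$ restricts to a map $T_{ca}:E_a\to E_c$, and $T_{ac}=T_{ca}^*$.

Let $\pi=(a_0,\dots,a_m)\in\mathcal P$ run from $b$ to $c$. Iterating (7) gives

$$\Phi_{cb}=P_{a_m}\cdots P_{a_1}\Phi_{bb}.\tag{9}$$

Hence $T_\pi v=\theta^{-1}\Phi_{cb}\Phi_{bb}^*v$ for $v\in E_b$. This depends only on $b$ and $c$, so we have a representation.

The first statement of (P4) gives $\Phi_{gh}=0$, and hence $T_{\pi_0}=0$. By assumption, $T_{\pi_1}=0$. This holds for every $\theta>0$, and the corresponding eigenspaces of $G_g$ span the closure of the range of $\Phi_{gg}$. Thus (9) gives $\Phi_{hg}=0$.

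The other two statements of (P4) give $P_h\Phi\Pi'_\emptyset=0$ and $\Pi_\emptyset\Phi P'_g=0$. Together these yield $\Pi_h\Phi\Pi'_g=\Pi_\emptyset\Phi\Pi'_\emptyset$. Since $\varphi$ and $t$ were arbitrary, $\mathcal F_t^{\{h,g'\}}\perp\!\!\!\perp\mathcal F_t^y\mid\mathcal F_t^Z$ for all $t$. Lemma 4.1(ii) now gives (6). ∎

**Proposition 4.5** *From representations to processes*
Suppose that a representation with all $E_a$ equal to $E$ has $T_{\pi_0}=0\ne T_{\pi_1}$. Then some regular homogeneous CFMP with a fixed initial state satisfies (P1)–(P5) but not (6).

**Proof:** *A static model.* Identify $E$ with the space of mean-zero functions on a set $\Omega$ of size $\dim E+1$, under the uniform distribution. Each operator on $E$ has a kernel on $\Omega^2$ whose average over either argument is zero. The kernel of a product is obtained by averaging over the middle argument.

Choose $\varepsilon>0$ so small that

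$$q(x)=1+\varepsilon\sum_{\text{edges }\{a,c\}}T_{ca}(x_c,x_a)$$

is positive on $\Omega^U$. The orientation of an edge does not matter, since $T_{ac}=T_{ca}^*$. Let $X$ and $X'$ be independent, each with density $q$ with respect to the uniform distribution. Single coordinates are uniform, and an adjacent pair has density $1+\varepsilon T_{ca}(x_c,x_a)$.

Put $M_{bb}=I$, and $M_{cb}=\varepsilon^{|\pi|}T_\pi$ if some $\pi\in\mathcal P$ runs from $b$ to $c$. Put $M_{cb}=0$ otherwise. Let $\nu(x,x')$ be the sum of the following terms:

* $M_{ab}(x_a,x'_b)$, for all $a,b\in U$;
* $\varepsilon T_{ca}(x_c,x_a)M_{ab}(x_a,x_b')-M_{cb}(x_c,x'_b)$, once for each statement in (P2);
* $\varepsilon M_{cc}(x_c,x_c')T_{ca}(x'_c,x'_a)-M_{ca}(x_c,x'_a)$, once for each statement in (P3).

In (P2) we have $M_{cb}=\varepsilon T_{ca}M_{ab}$, and in (P3) we have $M_{ca}=\varepsilon M_{cc}T_{ca}$. So every term averages to zero over each of its arguments. Moreover, different premises involve different triples of arguments. Indeed, by Definition 4.2(i) and (ii), paths from $b$ cannot traverse the same edge in both directions.

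Average $\nu$ over all coordinates outside the triple of one premise. Only two pair terms and one triple term remain. Their sum is

$$\big(1+\varepsilon T_{ca}(x_c,x_a)\big)M_{ab}(x_a,x_b')\quad\text{for (P2)},$$

$$\big(1+\varepsilon T_{ca}(x'_c,x'_a)\big)M_{cc}(x_c,x_c')\quad\text{for (P3)}.$$

Put $f=\kappa\,\nu(X,X')/\big(q(X)q(X')\big)$, with $\kappa>0$ so small that $|f|\le1/2$. The conditional mean of $f$ given a set of coordinates is $\kappa$ times the corresponding average of $\nu$, divided by the density of those coordinates. Therefore

$$\begin{aligned}
\mathbb E[f\mid X_a,X_c,X'_b]&=\kappa M_{ab}(X_a,X_b')&&\text{for (P2)},\\
\mathbb E[f\mid X_c,X'_c,X'_a]&=\kappa M_{cc}(X_c,X'_c)&&\text{for (P3)},\\
\mathbb E[f\mid X_a,X'_b]&=\kappa M_{ab}(X_a,X'_b)&&\text{for all }a,b,\\
\mathbb E[f\mid X_a]&=\mathbb E[f\mid X'_a]=0&&\text{for all }a.
\end{aligned}\tag{10}$$

Note that $M_{gh}=0\neq M_{hg}$.

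*The process.* Every component starts in a blank state and jumps once.

* If the nodes in $J\subseteq U$ have jumped to the values $x_J$, a node $a\notin J$ jumps to $x\in\Omega$ at rate $P(X_a=x\mid X_J=x_J)$.
* Once all of $U$ has jumped, the clock $z$ jumps to its second state at rate one.
* The group $D'$ is an independent copy of $D$.
* Let $\tau=\max(\tau_z,\tau_{z'})$. The outcome $y$ jumps to $\pm1$ at rate $(1\pm f\,1_{\{\tau<t\}})/2$, where $f$ is evaluated at the values taken by $U$ and $U'$.

This is a homogeneous CFMP. The total jump rate of a component never depends on the values taken. So these values have the law of $(X,X')$ and are independent of all jump times, including that of $y$. All rates out of blank states are positive, except those of waiting clocks. The process is thus regular by Lemma 2.2.

Premise (P1) is clear. For (P5), let $Z\subseteq S\subseteq D\cup D'$. The $\mathcal F^V$-intensities of the components in $S$ are adapted to $\mathcal F^{D\cup D'}$ and vanish after $\tau$. The event $\{t\le\tau\}$ belongs to $\mathcal F_t^S$. On this event, the conditional law of the history of $y$ given $\mathcal F_t^{D\cup D'}$ is a fixed law. Adding that history to $\mathcal F_t^S$ therefore does not change the conditional expectations in (1). Hence $y\not\to S\mid\emptyset$.

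For the same sets $S$, let $f_S$ be the conditional mean of $f$ given the values of the components in $S\setminus Z$. The $\mathcal F^{S\cup y}$-intensities of $y$ are

$$1_{\{y\text{ has not jumped before }t\}}\,\big(1\pm f_S\,1_{\{\tau<t\}}\big)/2 .$$

So for $C\supseteq Z$ we have $A\not\to y\mid C$ exactly when $f_{A\cup C}=f_C$. By (10), premises (P2)–(P4) hold and (6) fails. ∎

**Theorem 4.6** *No effective axiomatization*
Let $\mathcal C$ be any class of multi-state processes with independent initial states that contains all regular homogeneous CFMPs with a fixed initial state.

(i) The set of implications valid in $\mathcal C$ is not recursively enumerable. In particular, implication is undecidable, and no proof system with mechanically checkable proofs is sound and complete.

(ii) No algorithm decides whether a given relation is the local independence structure of a process in $\mathcal C$.

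**Proof:** From a word $w$ compute the path system of Proposition 4.3, and then the implication from (P1)–(P5) to (6). If $w\in\mathcal W$, it is valid in $\mathcal C$ by Proposition 4.4. If $w\notin\mathcal W$, it fails in $\mathcal C$ by Proposition 4.5. An enumeration of the valid implications would therefore enumerate $\mathcal W$. This proves (i).

On a given set $V$ there are only finitely many relations. An algorithm as in (ii) would list the realizable ones and so decide implication, contrary to (i). ∎

## 5 DISCUSSION

The laws of local independence are of two kinds. Those that compare intensities of a single target hold under every initial distribution. The left graphoid properties and the loop account for all of them. By Corollary 3.6, one can check efficiently whether a list of accepted and rejected local independencies is consistent with some process. It suffices to verify that no rejected statement follows from the accepted ones, since Proposition 3.4 supplies one process that satisfies exactly their consequences.

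Laws that link different targets, such as those behind δ-separation, come from assumptions about the start of the process. When subjects enter a study with correlated baseline states, these laws need separate justification. When the initial states are independent, Theorem 4.6 shows that no effective extension of the graphoid properties, and no computable separation criterion, captures all of them. Two independent groups of covariates and one outcome already produce this difficulty.

Our constructions use large state spaces, and their Markov chains are reducible. It remains open whether the two theorems persist for binary components, or when every one-component transition has a positive rate.
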